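# Nonconvex ℓ_p-ℓ_1 Recovery with Very Wide Gaussian Matrices: Exact Asymptotics, Near-Global Minimization, and the Exponent 1/2

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the global minimizers of ℓ_p-ℓ_1 programs for sparse recovery in impulsive noise. The sensing matrix is Gaussian of size $m\times n$, the noise is i.i.d., and the signal has bounded norm and at most $\delta k$ nonzero entries, where $k=m/(2\log(n/m))$. We fix $\delta$ and let $n/m$ and $k$ tend to infinity. In this limit one scalar function governs the optimal value and the recovery error, with no convexity assumption on the data-fitting term. We deduce a polynomial-time algorithm that comes within any fixed tolerance of the normalized global minimum for $0<p\le1$, under a condition on the noise that includes all stable laws. The penalized form also needs a finite $p$th noise moment. We then determine the best worst-case error of ℓ_1-regularized decoding over all permutation-invariant data-fitting terms that satisfy a boundedness condition. For every Gaussian scale mixture, the ℓ_{1/2} constraint set at the true noise level comes within a factor two of this error, using $O(\log(e/\delta))$ times as many measurements. Every other exponent in $(0,2]$ loses a power of $1/\delta$ on some such noise.**

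***Index Terms*—Compressive sensing (CS), Gaussian comparison, global optimization, impulsive noise, ℓ_p-norm data-fitting.**

## I. Introduction

In compressive sensing (CS), a sparse vector $x\in\mathbb R^n$ must be recovered from $m<n$ measurements

$$y=Ax+\xi. \tag{1}$$

For impulsive noise $\xi$, Wen, Liu, Liu, Qiu and Yu [1] studied the program

$$\underset{z}{\text{minimize}}\ \ \frac1\mu\|y-Az\|_p^p+\|z\|_1 \tag{2}$$

and its constrained form

$$\underset{z}{\text{minimize}}\ \ \|z\|_1\quad\text{subject to}\quad\|y-Az\|_p\le\epsilon. \tag{3}$$

They bounded the error of (3) by a multiple of $\epsilon$. For $p<1$, they proved that an alternating direction method converges to a stationary point of a smoothed version of (2). From simulations they recommended $p\le0.8$. This leaves three questions. How accurate is the global minimizer? Can its objective value be reached efficiently? Which $p$ should be used?

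For convex losses, Gordon's comparison inequality [2] yields the exact asymptotic error [3]–[5], and optimal losses have been derived [6]. Without convexity the comparison is only one-sided [7]. Matching results are known under an additional replica stability condition [8]. Other guarantees for nonconvex robust losses concern stationary points near the signal and hold up to constants [9].

The choice of $p$ is better understood for adversarial corruption, where a smaller $p$ tolerates more outliers [10]. For random noise with unknown, unequal variances, specially designed estimators outperform ℓ_1 fitting [11], [12]. In particular, Compton and Schramm [12] treat regression in dimension $d$ when the fraction of accurate samples is as small as about $(d/m)^{3/4}$, and they give evidence that this is a computational threshold. These works do not determine the performance of (2) or (3).

### A. Contributions

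We address the three questions for Gaussian $A$ in the limit $n/m\to\infty$, with sparsity of order $m/\log(n/m)$.

First, we show that Gordon's bound is asymptotically exact for ℓ_1-regularized programs, even when the data-fitting term is nonconvex, discontinuous or nonseparable (Theorem 1). The lower bound is in the spirit of [7]. The upper bound uses the quotient property of Gaussian matrices [13], [14]. The point is that the constants in these two known tools coincide in our limit.

Second, we give a polynomial-time algorithm that nearly attains the global minimum for $0<p\le1$ (Theorem 2). Its hypothesis on the noise holds for stable and Student laws and for generalized Gaussian laws of shape at most one. It holds for finite Gaussian mixtures when the signal is sparse enough.

Third, we express the best error over all permutation-invariant data-fitting terms, subject to a boundedness condition, through a transport distance (Theorem 3). For every Gaussian scale mixture, (3) with $p=1/2$ and $\epsilon=\|\xi\|_p$ matches it up to a factor two in error and a logarithmic factor in measurements (Theorem 4). No other exponent in $(0,2]$ does so (Theorem 5).

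Finally, we show that (2) and (3) behave differently when $p<1$. In noise with a finite $p$th moment and infinite variance, the error of (2) is unbounded over strong signals, whichever fixed normalized weight is used (Theorem 6).

### B. Outline and Notations

Section II reduces the programs to a scalar problem. Section III introduces two functionals of the noise. Sections IV and V present and analyze the algorithm. Section VI treats the choice of the data-fitting term, and Section VII concludes.

*Notations:* $Z$ is a standard normal variable, and $g\in\mathbb R^m$, $g'\in\mathbb R^n$ are standard normal vectors. They are independent of each other and of the data. We write $\operatorname{av}$ for the average over $1\le i\le m$, and $z_T$ for $z$ with its entries outside $T$ set to zero. The first coordinate vector is $\mathbf e_1$. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability, and w.h.p. means with probability tending to one. Constants in $\lesssim$ and $\asymp$ depend only on $p$.

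## II. On ℓ_1-Regularized Formulations

### A. Setting

Throughout, $m\to\infty$ and

$$L=\log(n/m)\to\infty,\qquad k=\frac{m}{2L}\to\infty .$$

The entries of $A$ are i.i.d. $\mathcal N(0,1)$. The entries of $\xi$ are i.i.d. with a fixed law $P$, independent of $A$. We write $P_t$ for the law of $\xi_1+tZ$.

Fix $\delta>0$. A *signal* is a deterministic sequence of vectors $x$ with $\sup_m\|x\|_2<\infty$ whose supports $S$ satisfy $|S|\le\delta k$. For comparison, $\delta=1$ is the threshold of noiseless basis pursuit [15]. We use the normalized norms

$$\|w\|_m=\|w\|_2/\sqrt m\ \ \text{on }\mathbb R^m,\qquad \|z\|_*=\|z\|_1/\sqrt k\ \ \text{on }\mathbb R^n .$$

A *fidelity* is a lower semicontinuous function $\mathcal L:\mathbb R^m\to[0,\infty]$ that is finite somewhere. It may depend on $m$ and $\xi$, but not on $A$ or $x$. The associated decoder minimizes

$$F(z)=\|z\|_*+\mathcal L(y-Az).$$

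The two main cases are the following.

- **(P)** $\mathcal L(w)=\|w\|_p^p/(\lambda m)$, where $\lambda>0$ is fixed and $\mathbb E|\xi_1|^p<\infty$. This is (2) with $\mu=\lambda m/\sqrt k$.
- **(C)** $\mathcal L(w)=0$ if $\|w\|_p\le\|\xi\|_p$, and $\mathcal L(w)=\infty$ otherwise. This is (3) at the true noise level. No moment is assumed.

Define the envelope

$$\bar{\mathcal L}(r)=\min_w\{\mathcal L(w)+\|r-w\|_m\}, \tag{4}$$

which is 1-Lipschitz for $\|\cdot\|_m$. We call $\mathcal L$ *regular* if $\bar{\mathcal L}(\xi)=O_P(1)$. We call it *admissible* if it is regular and invariant under permutations of the coordinates. Both (P) and (C) are admissible.

### B. Reduction to a Scalar Problem

For $t\ge0$, put

$$\Lambda(t)=\min_{\|z-x\|_2\le t}\|z\|_*,\qquad \Psi(t)=\mathbb E_g\,\bar{\mathcal L}(\xi+tg),\qquad \Phi=\Lambda+\Psi .$$

The minimizer in $\Lambda$ is obtained by soft thresholding $x$. The function $\Lambda$ is $\sqrt\delta$-Lipschitz, and $\Psi$ is 1-Lipschitz. A signal is *flat* if it has $\lfloor\delta k\rfloor$ equal nonzero entries. In that case $\Lambda(t)=\sqrt\delta(\|x\|_2-t)_++o(1)$.

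*Theorem 1:* Let $\mathcal L$ be regular and fix $R>0$.

(a) Uniformly over $\|z-x\|_2\le R$,
$$F(z)\ge\Phi(\|z-x\|_2)-o_P(1).$$

(b) Uniformly over $t\in[0,R]$, there is a $z$ with $\|z-x\|_2=t+o_P(1)$ and $F(z)\le\Phi(t)+o_P(1)$.

(c) For (P) and (C) with $0<p\le1$, if $R$ is large enough, then w.h.p. every $z$ with $F(z)\le\min F+1$ satisfies $\|z-x\|_2\le R$. Consequently every global minimizer $\hat z$ satisfies

$$F(\hat z)=\min_{[0,R]}\Phi+o_P(1),\qquad \Phi(\|\hat z-x\|_2)=\min_{[0,R]}\Phi+o_P(1).$$

*Proof:* See Appendix A. ■

*Remark:* For (P), the limit is given by the proximity operator of the ℓ_p function. Let $M_\gamma(r)=\min_w\{|w|^p/\lambda+(r-w)^2/(2\gamma)\}$. Since $b=\inf_{\gamma>0}\{b^2/(2\gamma)+\gamma/2\}$ for $b\ge 0$, the law of large numbers and monotonicity in $\gamma$ give

$$\Psi(t)=\inf_{\gamma>0}\{\mathbb E M_\gamma(\xi_1+tZ)+\gamma/2\}+o_P(1).$$

## III. Fisher Information and Transport Distance of the Noise

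For $t>0$, the Fisher information of $P_t$ is [16, Sec. 4.4]

$$I(t)=\sup_{\psi\in C_c^1}\frac{(\int\psi'\,dP_t)^2}{\int\psi^2\,dP_t}. \tag{5}$$

It is positive and nonincreasing in $t$. It is also smooth, by the smoothness of the minimum mean-square error in Gaussian noise [17]. The quantity $J(t)=t^2I(t)\le1$ is the Fisher information of $\xi_1/t+Z$.

Let $W(t,t')$ be the quadratic Wasserstein distance between $P_t$ and $P_{t'}$, that is, the $L^2(0,1)$ distance between their quantile functions. It is at most $|t-t'|$, even if $P$ has no moments.

*Lemma 1:* If $\mathcal L$ is admissible, then uniformly over $0\le t\le t'\le R$,

$$|\Psi(t')-\Psi(t)|\le W(t,t')+o_P(1).$$

Moreover, $W(t,t')\le\int_t^{t'}\sqrt{J(\tau)}\,d\tau$.

The algorithm needs the following condition.

**(M)** There is a $\delta'>\delta$ such that $J(\tau)\le J(t)$ whenever $0<\tau\le t$ and $J(t)\le\delta'$.

Recall that $P$ is *self-decomposable* if, for each $c\in(0,1)$, $\xi_1$ has the law of $c\xi_1$ plus an independent variable.

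*Lemma 2:* Condition (M) holds in each of the following cases.

1. $P$ is self-decomposable and $\delta$ is arbitrary. This includes stable laws, Student laws, and densities proportional to $e^{-|r/\sigma|^v}$ with $0<v\le1$.
2. $P$ has an atom of mass $\alpha$, and $\delta<2\alpha^2/\pi$.
3. $P$ is the convolution of any law with a nondegenerate Gaussian, and $\delta$ is small enough depending on $P$.

*Proof of Lemmas 1 and 2:* See Appendix B. ■

## IV. Proposed Algorithm

The algorithm first finds the entries of $x$ that can be detected. It then adds many very small entries to move the residual to a favorable point. Its inputs are $A$, $y$, the objective $F$ and an integer $N$. Fix once and for all a sequence $\psi_1,\psi_2,\ldots\in C_c^\infty(\mathbb R)$ that is dense in $C_c^1$ for the norm $\|\psi\|_\infty+\|\psi'\|_\infty$.

### A. Detection

Set $z^0=0$ and $T^0=\emptyset$. For $l=0,\ldots,N-1$, let $r=y-Az^l$. Choose $\psi\in\{\psi_1,\ldots,\psi_N\}$ to minimize

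$$\nu=\frac{\|\psi(r)\|_m+1/N}{|\beta|},\qquad\text{where }\beta=\operatorname{av}\psi'(r_i).$$

If every $\beta$ vanishes, end this stage. Otherwise update

$$q=z^l+\frac{A^T\psi(r)}{m\beta},\qquad T^{l+1}=T^l\cup\{j:|q_j|>\nu/\sqrt k\},\qquad z^{l+1}=q_{T^{l+1}}. \tag{6}$$

The choice of $\psi$ is a form of score matching, as used for regression in [18].

### B. Completion

For every iterate $z^l$ and all $\varrho,\tau\in\{0,1/N,2/N,\ldots,N\}$, form a candidate as follows.

1. Soft threshold $z^l$ to find the vector $\hat\zeta$ of least ℓ_1 norm within distance $\varrho$ of it. Put $r=y-A(\hat\zeta+\tau\mathbf e_1)$.
2. Find an approximate minimizer $w$ in (4), as described below.
3. Solve the linear program that minimizes $\max(\|u\|_1,m\|u\|_\infty)$ subject to $Au=r-w$.

The candidate is $\hat\zeta+\tau\mathbf e_1+u$, and its residual is exactly $w$. The output is the candidate with the least value of $F$.

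In step 2, consider the vectors $w_i=\operatorname{sign}(r_i)(|r_i|-j_i/N)_+$ with integers $j_i\ge0$. For each integer $B\le mN^4$, dynamic programming minimizes $\|w\|_p^p$ subject to $\sum j_i^2\le B$. We keep the best of these vectors for (4).

For (P) and (C), this solves (4) to within $1/N$ whenever $\bar{\mathcal L}(r)\le N-1$. Indeed, if $w^\circ$ is an exact minimizer, then $j_i=\lceil N|r_i-w_i^\circ|\rceil$ gives $|w_i|\le|w_i^\circ|$ and $\|j/N\|_m\le\|r-w^\circ\|_m+1/N$.

For fixed $N$, the algorithm uses polynomially many arithmetic operations and function evaluations, and a bounded number of linear programs.

## V. Convergence Analysis

*Theorem 2:* Consider (P) or (C) with $0<p\le1$, and assume (M). For every $\eta>0$ and every sufficiently large fixed $N$, the output $\tilde z$ satisfies, w.h.p.,

$$F(\tilde z)\le\min_{z\in\mathbb R^n}F(z)+\eta .$$

The required $N$ depends only on $\eta,p,\lambda,\delta,P$ and the bound on $\|x\|_2$.

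*Proof:* See Appendix C. ■

*Remark:* No initialization is needed, and the nonzero entries of $x$ may be arbitrarily small. For (C), the output is exactly feasible. By Theorem 1, its error nearly minimizes the same function $\Phi$ as the error of a global minimizer.

The reason for tractability is as follows. Under (M), using an undetectable entry of $x$ costs at least as much ℓ_1 norm as producing the same change in the residual distribution through step 3.

## VI. Choice of the Data-Fitting Term

Let $\operatorname{Err}(\mathcal L,\delta)$ be the infimum of the numbers $K$ such that, for every signal, w.h.p. all global minimizers of $F$ satisfy $\|\hat z-x\|_2\le K$. We use the convention $\inf\emptyset=\infty$.

### A. The Best Fidelity for a Given Noise

Define

$$\theta(\delta)=\inf\{t_0\ge0:\ W(t_0,t)\ge\sqrt\delta\,(t-t_0)\ \text{ for all }t\ge t_0\}. \tag{7}$$

By continuity, the infimum is attained when it is finite.

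*Theorem 3:* For every noise law $P$, every admissible fidelity satisfies $\operatorname{Err}(\mathcal L,\delta)\ge\theta(\delta)$. For every $\delta'>\delta$, some admissible fidelity satisfies $\operatorname{Err}(\mathcal L,\delta)\le\theta(\delta')$.

*Proof:* See Appendix D. ■

### B. The Exponent 1/2

The fidelity constructed for Theorem 3 depends on the whole law $P$. For the usual models of impulsive noise, a single exponent does almost as well.

A *Gaussian scale mixture* is the law of $\sigma Z$, where $\sigma\ge0$ is independent of $Z$. The three noise families simulated in [1] are all of this form.

*Theorem 4:* For every Gaussian scale mixture $P$ and every $\delta\in(0,1)$, the fidelity (C) with $p=1/2$ satisfies

$$\operatorname{Err}(\mathcal L,\delta)\le2\,\theta\big(C\delta\log(e/\delta)\big),\qquad C=4000 .$$

*Proof:* See Appendix E. ■

*Remark:* At a given sparsity, $\delta$ is asymptotically inversely proportional to $m$. Thus the ℓ_{1/2} decoder with $m$ measurements has at most twice the worst-case error of any admissible decoder with $m/(C\log(e/\delta))$ measurements. The competitor may be nonconvex and tailored to $P$. The constant $C$ has not been optimized.

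### C. Other Exponents

Suppose that each noise entry is zero with probability $\alpha$ and standard normal otherwise. Let $\delta_p(\alpha)$ be the supremum of the $\delta$ for which (3) has $\operatorname{Err}=0$ with some radius $\epsilon=\epsilon(m,\xi)$, with $\sup\emptyset=0$. Let $\delta_{\rm opt}(\alpha)$ be the corresponding supremum over all admissible fidelities.

*Theorem 5:* As $\alpha\to0$, we have $\delta_{\rm opt}(\alpha)\asymp\alpha^{4/3}$ and

$$\delta_p(\alpha)\asymp\begin{cases}\alpha^{2/(1+p)},&0<p<1/2,\\ \alpha^{4/3}/\log(1/\alpha),&p=1/2,\\ \alpha^{2/(2-p)},&1/2<p\le1.\end{cases}$$

The radius $\|\xi\|_p$ attains these orders. For $1<p\le2$, $\delta_p(\alpha)=0$.

*Proof:* See Appendix F. ■

*Remark:* The logarithm in Theorem 4 is therefore necessary, and every other exponent loses a power. Decreasing $p$ below $1/2$ is harmful here, in contrast to the adversarial setting [10]. The threshold $\alpha\asymp\delta^{3/4}$ has the exponent found in [12]. Here it is an unconditional limit for admissible decoders, whatever their computational cost.

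### D. The Penalized Form

*Theorem 6:* Let $0<p<1$, $0<\delta<1$, $\mathbb E|\xi_1|^p<\infty$ and $\mathbb E\xi_1^2=\infty$. Then (C) has $\operatorname{Err}<\infty$. In contrast, for every $K$ there is a signal such that, for every fixed $\lambda>0$, w.h.p. all global minimizers of (P) have error greater than $K$.

*Proof:* See Appendix G. ■

## VII. Conclusion

For very wide Gaussian matrices, nonconvex ℓ_p-ℓ_1 recovery reduces to a scalar problem. Under (M), its global minimum can be approached in polynomial time. For Gaussian scale mixtures, $1/2$ is the only exponent in $(0,2]$ whose constrained program always competes with the best admissible fidelity up to a logarithmic factor in measurements.

The results are asymptotic, and the error terms in the proofs decay slowly with $\log(n/m)$. We make no claim for bounded $n/m$. The optimality statements compare ℓ_1-regularized decoders, not all estimators.

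## Appendix A: Proof of Theorem 1

We use Gordon's inequality in the following form [2], [4]. If $(h,w)$ and $v$ range over compact sets and $H$ is continuous, then for every $c$,

$$\begin{aligned}&\mathbb P\Big(\min_{h,w}\max_v\{v^TAh+H(h,w,v)\}<c\Big)\\&\quad\le2\,\mathbb P\Big(\min_{h,w}\max_v\{\|h\|_2g^Tv+\|v\|_2g'^Th+H(h,w,v)\}\le c\Big).\end{aligned} \tag{8}$$

No convexity is required. To include the extra variable $w$, apply the usual statement to $(h,\varepsilon w)$ and let $\varepsilon\to0$.

*Lemma 3:* Let $f$ be independent of $A$ and 1-Lipschitz for $\|\cdot\|_m$. Put $\varphi(t)=\mathbb E_gf(tg)$. Uniformly over $\|h\|_2\le R$,

$$|f(Ah)-\varphi(\|h\|_2)|\le\|h_{S^c}\|_*+o_P(1).$$

*Proof:* Condition on $f$. The variance of $f(tg)$ is at most $t^2/m$, and $f(tg)$ is $\|g\|_m$-Lipschitz in $t$. Hence

$$\sup_{t\le R}|f(tg)-\varphi(t)|=o_P(1). \tag{9}$$

Let $\mathcal B=\{a:a_S=0,\ \|a\|_\infty\le\sqrt{2L}\}$ and $\Delta=\operatorname{dist}(g',\mathcal B)/\sqrt m$. Since $\mathbb E(|Z|-b)_+^2\le2b^{-3}e^{-b^2/2}$ and $ne^{-L}=m$,

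$$\mathbb E\Delta^2\le|S|/m+2(2L)^{-3/2}\to0. \tag{10}$$

Because $\sqrt{2L/m}=1/\sqrt k$, we also have $g'^Th/\sqrt m\ge-\|h_{S^c}\|_*-R\Delta$.

The Lipschitz property gives

$$f(Ah)=\min_w\max_{\|v\|_2\le1/\sqrt m}\{v^T(Ah-w)+f(w)\}.$$

Add $\|h_{S^c}\|_*-\varphi(\|h\|_2)$ and minimize over $\|h\|_2\le R$. Apply (8) with $w$ restricted to a ball. In the comparison problem, take $v$ of norm $1/\sqrt m$ in the direction of $\|h\|_2g-w$. The resulting value is at least

$$f(\|h\|_2g)-\varphi(\|h\|_2)+g'^Th/\sqrt m+\|h_{S^c}\|_*\ge-o_P(1),$$

uniformly in the radius of the ball. Letting that radius grow proves the lower bound. Applying it to $-f$ proves the upper bound. ■

Apply Lemma 3 to $\|\cdot\|_m$ and $\|\cdot\|_1/m$, and use homogeneity. W.h.p., for all $h$,

$$\|Ah\|_m\le2\|h\|_2+\|h\|_* . \tag{11}$$

If $h\ne0$ and $\|h\|_*\le\|h\|_2/10$, then $v=Ah/\|h\|_2$ satisfies $\operatorname{av}|v_i|\ge0.6$ and $\|v\|_m\le1.2$. The Cauchy–Schwarz inequality then gives

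$$|v_i|\ge0.3\quad\text{for at least }m/16\text{ indices}. \tag{12}$$

*Lemma 4:* Uniformly over $w\in\mathbb R^m$, a minimizer of $\max(\|u\|_1,m\|u\|_\infty)$ subject to $Au=w$ satisfies

$$\|u\|_*\le(1+o_P(1))\|w\|_m,\qquad\|u\|_2\le o_P(1)\|w\|_m .$$

*Proof:* Let $\mathcal K=\{u:\|u\|_1\le1,\ \|u\|_\infty\le1/m\}$. Its elements have Euclidean norm at most $m^{-1/2}$. The convex set $A\mathcal K$ contains the centered ball of radius

$$Y=\min_{\|v\|_2=1}\max_{u\in\mathcal K}v^TAu .$$

By (8) for $A^T$, it suffices to bound $\max_{u\in\mathcal K}g'^Tu-\|g\|_m$ from below. Choose $m$ disjoint groups of $\lfloor n/m\rfloor$ coordinates. The maximum is at least the average of the group maxima of $g'$. This average has mean $(1-o(1))\sqrt{2L}$ and variance at most $1/m$.

Thus $Y\ge(1-o_P(1))\sqrt{2L}$. The minimizer lies in $(\|w\|_2/Y)\mathcal K$, which gives both bounds. ■

*Proof of (a):* Apply Lemma 3 to $f(v)=\bar{\mathcal L}(\xi+v)$ and $h=x-z$. With $t=\|h\|_2$,

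$$F(z)\ge\|z\|_*+\Psi(t)-\|z_{S^c}\|_*-o_P(1)=\|z_S\|_*+\Psi(t)-o_P(1).$$

Since $\|z_S-x\|_2\le t$, we have $\|z_S\|_*\ge\Lambda(t)$.

*Proof of (b):* Let $\zeta$ attain $\Lambda(t)$. It is supported on $S$. Choose $\tau\in[0,2R]$ with $\|x-\zeta-\tau\mathbf e_1\|_2=t$, and put $r=y-A(\zeta+\tau\mathbf e_1)$. Since $\|\tau\mathbf e_1\|_*\to0$, Lemma 3 gives $\bar{\mathcal L}(r)=\Psi(t)+o_P(1)$. This is $O_P(1)$ by regularity.

Let $w$ attain (4), and solve $Au=r-w$ as in Lemma 4. Then $z=\zeta+\tau\mathbf e_1+u$ has residual $w$, and $\|u\|_2=o_P(1)$. Finally,

$$F(z)\le\Lambda(t)+\|r-w\|_m+\mathcal L(w)+o_P(1)=\Phi(t)+o_P(1).$$

*Proof of (c):* Let $F(z)\le F(x)+1$, $h=x-z$ and $t=\|h\|_2$. W.h.p., for a constant $K$,

$$\|h\|_*\le K,\qquad\operatorname{av}\big(|\xi_i+(Ah)_i|^p-|\xi_i|^p\big)\le K .$$

Suppose that $t\ge10K$. For $p\le1$ we have $|a+b|^p-|a|^p\ge|b|^p-2\min(|a|,|b|)^p$. By (12), for any $M$ the average above is at least

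$$t^p\Big(\frac{0.3}{16}-2.4\sqrt{\operatorname{av}1\{|\xi_i|>M\}}\Big)-2M^p .$$

For a large constant $M$, the bracket exceeds $0.01$ w.h.p. This bounds $t$. The remaining claims follow from (a) and (b). ■

## Appendix B: Proof of Lemmas 1 and 2

*Lemma 1:* Fix $t,t'$, and let $d$ be the difference between the sorted versions of $\xi+tg$ and $\xi+t'g$. Permutation invariance and (9) give $|\Psi(t)-\Psi(t')|\le\|d\|_m+o_P(1)$.

The empirical quantile functions converge almost everywhere to those of $P_t$ and $P_{t'}$. Sorting minimizes convex matching costs, so $\operatorname{av}d_i^4\le|t-t'|^4\operatorname{av}g_i^4$. Uniform integrability now gives $\|d\|_m\to W(t,t')$. Lipschitz continuity makes the bound uniform in $t,t'$.

The second inequality is the standard bound on the speed of the heat flow; see [19] for the method. If $Q_\tau$ and $f_\tau$ are the quantile function and density of $P_\tau$, the heat equation gives $\partial_\tau Q_\tau=-\tau(f_\tau'/f_\tau)(Q_\tau)$. This has $L^2(0,1)$ norm $\sqrt{J(\tau)}$. Integrate in $\tau$. ■

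*Lemma 2:* In case 1, for $\tau<t$, the variable $\xi_1/\tau+Z$ has the law of $\xi_1/t+Z$ plus an independent variable. Convolution does not increase Fisher information, so $J$ is nondecreasing.

Stable laws are self-decomposable by their definition. A Gaussian scale mixture is self-decomposable whenever $\sigma^2$ is. This holds if $\sigma^2$ has a hyperbolically completely monotone (HCM) density, and the HCM class is closed under inversion and power tilting [20]. For Student laws, $\sigma^{-2}$ has a gamma density, which is HCM. For generalized Gaussian laws, it has a power-tilted positive stable density of index $v/2$. This is HCM for $v\le1$ by [21].

In case 2, $I(t)\ge(\int|f_t'|)^2\ge4\|f_t\|_\infty^2\ge2\alpha^2/(\pi t^2)$. Thus (M) holds vacuously.

In case 3, $I$ is a smooth positive function of $t^2$ up to $t=0$. Hence $J$ increases on some interval $(0,t_0]$. Also $J$ is positive and continuous, and $J(t)\to1$ as $t\to\infty$ by lower semicontinuity of Fisher information. Any $\delta<\inf_{t\ge t_0}J(t)$ therefore works. ■

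## Appendix C: Proof of Theorem 2

Call a random vector *negligible* if it equals $a+b$ with $\sqrt k\|a\|_\infty+\|b\|_2=o_P(1)$. Its restriction to any $O(k)$ coordinates has Euclidean norm $o_P(1)$. For fixed $c>0$, only $o_P(k)$ of its entries exceed $c/\sqrt k$ in magnitude.

*Lemma 5:* Fix $\psi\in C_c^\infty$. Let $h$ depend arbitrarily on the data, with $t=\|h\|_2$ bounded and $\|h_{S^c}\|_2+\|h_{S^c}\|_*=o_P(1)$. Put $r=\xi+Ah$ and $\beta_t=\int\psi'dP_t$. Then

$$\|\psi(r)\|_m=\|\psi\|_{L^2(P_t)}+o_P(1),\qquad\operatorname{av}\psi'(r_i)=\beta_t+o_P(1).$$

Moreover, $A^T\psi(r)/m-\beta_th-a$ is negligible for some $a$ with $a_S=0$ and $\|a\|_\infty\le\|\psi(r)\|_m/\sqrt k$.

*Proof:* First take a deterministic $h=tu$, where $u$ is a unit vector supported on $S$. Conditionally on $\xi$ and $Au$,

$$\frac{A^T\psi(r)}m\ \overset{d}{=}\ \frac{(Au)^T\psi(r)}m\,u+\frac{\|\psi(r)\|_m}{\sqrt m}\big(g'-uu^Tg'\big).$$

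The first coefficient has mean $t\beta_t$, by Gaussian integration by parts. This coefficient, $\operatorname{av}\psi(r_i)^2$ and $\operatorname{av}\psi'(r_i)$ are averages of i.i.d. sub-Gaussian variables.

Take $a$ to be $\|\psi(r)\|_m/\sqrt m$ times the projection of $g'$ onto $\mathcal B$. By (10) and Gaussian concentration, for each fixed $\varepsilon>0$ all three conclusions hold with error $O(\varepsilon)$, except with probability $O(e^{-c_\varepsilon m})$.

An $\varepsilon$-net of a bounded ball in $\mathbb R^S$ has $e^{o(m)}$ points, so the conclusions hold simultaneously on the net. By (11), moving from a nearest net point to the given $h$ changes $r$, $\psi(r)$ and $\psi'(r)$ by $O(\varepsilon)+o_P(1)$ in $\|\cdot\|_m$.

The dual form of (11) says that, for every $v$, we can write $A^Tv/m=a'+b'$ with $\sqrt k\|a'\|_\infty\le\|v\|_m$ and $\|b'\|_2\le2\|v\|_m$. This controls the change in $A^T\psi(r)/m$. Now let $\varepsilon\to0$. ■

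Choose $R\ge\sup_m\|x\|_2$ large enough for Theorem 1(c), and fix a small $\varepsilon>0$.

*Step 1: The detection iterates.* Define

$$I_N(t)=\max_{i\le N}\frac{(\int\psi_i'\,dP_t)^2}{(\|\psi_i\|_{L^2(P_t)}+1/N)^2}.$$

These functions are continuous on $[0,\infty)$ and increase with $N$. At each $t$ they are eventually positive, so $I_N$ is bounded away from zero on $[0,R+1]$ for large $N$. By (5) and Dini's theorem, $I_N\to I$ uniformly on $[\varepsilon,R+1]$.

We show by induction that

$$|T^l\setminus S|=o_P(k),\qquad\|z^l-x_{T^l}\|_2=o_P(1). \tag{13}$$

Assume (13), and put $\omega_l=\|x-x_{T^l}\|_2$. Lemma 5 applies to $h=x-z^l$. It gives $\nu=I_N(\omega_l)^{-1/2}+o_P(1)$. Hence $|\beta|\ge1/(N\nu)$ is bounded away from zero, and it is bounded above by $\max_{i\le N}\|\psi_i'\|_\infty$.

Lemma 5 also shows that $q-x-a/\beta$ is negligible, where $a_S=0$ and

$$\sqrt k\,\|a/\beta\|_\infty\le\nu-\frac1{N|\beta|}.$$

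Thus (6) adds only $o_P(k)$ indices outside $S$. The restrictions to $T^{l+1}$ of both $a/\beta$ and the negligible term have norm $o_P(1)$. This proves (13) for $l+1$.

*Step 2: The undetected entries are not needed.* The numbers $\omega_l$ are nonincreasing, so $\omega_l-\omega_{l+1}\le R/N$ for some $l<N$. Put $T=T^{l+1}$, $v=x-x_T$ and $\omega=\|v\|_2$. The vector $v$ is within $o_P(1)$ of $q_{S\setminus T}$, whose entries are at most $\nu/\sqrt k$ in magnitude.

Suppose that $\omega\ge\varepsilon$. For large $N$ we have $\nu\sqrt{I(\omega)}\le1+\varepsilon$ w.h.p. Therefore, uniformly over $\|z\|_2\le R$,

$$\sqrt{I(\omega)}\,v^Tz\le(1+\varepsilon)\|z\|_*+o_P(1). \tag{14}$$

Taking $z=v$ gives $J(\omega)\le(1+\varepsilon)^2\delta+o_P(1)$. For small $\varepsilon$, condition (M) then yields $J(\tau)\le J(\omega)$ for all $\tau\le\omega$.

Let $t_0$ minimize $\Phi$ on $[0,R]$, and let $\zeta$ attain $\Lambda(t_0)$. Define

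$$\zeta'=\zeta-\zeta_T,\qquad\omega'=\|v-\zeta'\|_2,\qquad b^2=t_0^2-\omega'^2,\qquad t_1^2=b^2+\omega^2 .$$

Soft thresholding gives $\omega'\le\omega$, and $\|x-\zeta\|_2\le t_0$ gives $b\ge\|x_T-\zeta_T\|_2$. Use Lemma 1, substitute $t^2=b^2+\tau^2$, and recall that $I$ is nonincreasing. This gives

$$\Psi(t_1)-\Psi(t_0)\le\int_{\omega'}^{\omega}\sqrt{J(\tau)}\,d\tau+o_P(1).$$

If $\omega<\varepsilon$, the integral is at most $\varepsilon$. Otherwise, since $\omega\omega'\ge v^T(v-\zeta')$, it is at most

$$(\omega-\omega')\,\omega\sqrt{I(\omega)}\le\sqrt{I(\omega)}\,v^T\zeta'\le(1+\varepsilon)\|\zeta'\|_*+o_P(1),$$

by (14). As $\|\zeta'\|_*\le\sqrt\delta R$, in both cases

$$\|\zeta_T\|_*+\Psi(t_1)\le\Phi(t_0)+\varepsilon(1+\sqrt\delta R)+o_P(1). \tag{15}$$

*Step 3: Completion.* Use the iterate $z^{l+1}$ and a grid value $\varrho\in[b+1/N,b+2/N]$. By (13), w.h.p. $\zeta_T$ is feasible in the definition of $\hat\zeta$. Hence $\|\hat\zeta\|_*\le\|\zeta_T\|_*$.

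The vector $\hat\zeta$ is supported on $T$, so $\|x-\hat\zeta\|_2\le t_1+2/N+o_P(1)$. For large $N$, some grid value $\tau$ therefore puts $\|x-\hat\zeta-\tau\mathbf e_1\|_2$ within $3/N$ of $t_1$.

The part of $\hat\zeta+\tau\mathbf e_1$ outside $S$ is $o_P(1)$ in $\|\cdot\|_*$. Lemma 3 gives $\bar{\mathcal L}(r)\le\Psi(t_1)+3/N+o_P(1)$, which is w.h.p. below $N-1$ for large $N$. By Lemma 4, the resulting candidate has objective at most

$$\|\zeta_T\|_*+\Psi(t_1)+4/N+o_P(1).$$

Combine this with (15) and Theorem 1(c). Choose $\varepsilon$ small, and then $N$ large. ■

## Appendix D: Proof of Theorem 3

Let $0\le K<\theta(\delta)$. For each $t_0\in[0,K]$, some $t>t_0$ violates the inequality in (7). By continuity and compactness, there are $c,R>0$ such that this $t$ can be chosen with

$$t\le R,\qquad W(t_0,t)\le\sqrt\delta(t-t_0)-c .$$

Take a flat signal of norm $R$. Lemma 1 gives $\Phi(t)\le\Phi(t_0)-c+o_P(1)$. By Theorem 1(a) and (b), w.h.p. no global minimizer has error at most $K$. This proves the lower bound.

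For the upper bound, we may assume that $t_0=\theta(\delta')$ is finite. Let $\mathcal C$ be the set of vectors whose empirical law is within Lévy distance $\varepsilon_m$ of $P_{t_0}$. Let $\varepsilon_m\to0$ slowly enough that $\xi+t_0g\in\mathcal C$ w.h.p. Take $\mathcal L=0$ on $\mathcal C$ and $\mathcal L=\infty$ elsewhere.

This fidelity is admissible, and $\Psi(t_0)=o_P(1)$ by (9). The Wasserstein distance is lower semicontinuous under weak convergence, so $\Psi(t)\ge W(t_0,t)-o_P(1)$. Therefore, uniformly over bounded $t\ge t_0$,

$$\Phi(t)-\Phi(t_0)\ge(\sqrt{\delta'}-\sqrt\delta)(t-t_0)-o_P(1).$$

By Theorem 1, it remains to show that minimizers have bounded error. Put $h=x-\hat z$. Theorem 1(b) bounds $\|h\|_*$ by a constant w.h.p. Since $\xi+Ah\in\mathcal C$, all but $m/20$ entries of $Ah$ are bounded by a constant. Now (12) bounds $\|h\|_2$. ■

## Appendix E: Proof of Theorem 4

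The exponent $1/2$ enters through the following inequality.

*Lemma 6:* Let $V$ be bounded below by a positive constant and independent of $Z$. The Fisher information of $VZ$ is at most

$$9\,(\mathbb EV^{-3/2})^2/\mathbb EV^{-1}.$$

*Proof:* Put $\kappa=\mathbb EV^{-1}$. Let $\tilde{\mathbb E}$ denote expectation after weighting by $V^{-1}/\kappa$, and put $b=\tilde{\mathbb E}V^{-1/2}$. The Fisher information equals

$$\frac\kappa{\sqrt{2\pi}}\int\frac{\big(\tilde{\mathbb E}\,rV^{-2}e^{-r^2/(2V^2)}\big)^2}{\tilde{\mathbb E}\,e^{-r^2/(2V^2)}}\,dr .$$

Let $r_0=1/(4b^2)$. By Markov's inequality, $V\ge r_0$ has weighted probability at least $1/2$. For $|r|\le r_0$, the denominator is therefore at least $1/(2\sqrt e)$. The function $r\mapsto rV^{-2}e^{-r^2/(2V^2)}$ has squared $L^2$ norm $\sqrt\pi/(2V)$. Minkowski's inequality bounds this part of the integral by $\sqrt{\pi e}\,b^2$.

For $|r|>r_0$, the Cauchy–Schwarz inequality bounds the integrand by

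$$\tilde{\mathbb E}\,r^2V^{-4}e^{-r^2/(2V^2)}\le16e^{-2}r^{-2}.$$

This part contributes at most $128e^{-2}b^2$. The total Fisher information is thus less than $9\kappa b^2$, as claimed. ■

For $\xi_1=\sigma Z$ and $t>0$, put

$$\kappa(t)=\mathbb E(\sigma^2+t^2)^{-1/2},\qquad d(t)=\mathbb E\big[(\sigma^2+t^2)^{1/4}-\sigma^{1/2}\big].$$

Lemma 6 says that $\sqrt{J(\tau)}\le6d'(\tau)/\sqrt{\kappa(\tau)}$. Since $\kappa$ decreases, Lemma 1 gives

$$W(t_0,t)\le6\,d(t)/\sqrt{\kappa(t)}\qquad(0\le t_0\le t). \tag{16}$$

Next we derive an error criterion for (C) with $0<p\le1$. For $r=\xi+tg$, the law of large numbers gives

$$\operatorname{av}(|r_i|^p-|\xi_i|^p)\to D(t):=\mathbb E|Z|^p\cdot\mathbb E\big[(\sigma^2+t^2)^{p/2}-\sigma^p\big].$$

Call $\operatorname{av}(|r_i|^p-|r_i+u_i|^p)$ the *gain* of $u\in\mathbb R^m$.

*Criterion:* Suppose that for each $t>K$, w.h.p. all $u$ with $\|u\|_m\le2\sqrt\delta\,t$ have gain at most some constant smaller than $D(t)$. Then $\operatorname{Err}\le K$.

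Indeed, no such $r+u$ is feasible, so $\Psi(t)\ge2\sqrt\delta\,t-o_P(1)$ by (9). As $\Psi(0)=0$, this gives $\Phi(t)\ge\Phi(0)+\sqrt\delta\,t-o_P(1)$. Lipschitz continuity makes the bound uniform on compact subsets of $(K,\infty)$, and Theorem 1(c) proves the criterion.

Since $|r|^p-|r+u|^p\le\min(|r|^p,|u||r|^{p-1})$, for any $a>0$ the gain is at most

$$\operatorname{av}\big(|r_i|^p1_{|r_i|\le a}\big)+\|u\|_m\Big(\operatorname{av}\big(|r_i|^{2p-2}1_{|r_i|>a}\big)\Big)^{1/2}. \tag{17}$$

Both averages converge to their expectations.

Now let $p=1/2$, $\ell=\log(e/\delta)$ and $t_0=\theta(C\delta\ell)$, which we may assume finite. Fix $t>2t_0$ and write $\kappa=\kappa(t)$. By (7) and (16),

$$d(t)\ge\frac{t\sqrt{C\delta\ell\kappa}}{12}\ge5t\sqrt{\delta\ell\kappa}. \tag{18}$$

Since $\mathbb E|Z|^{1/2}>0.8$, we get $D(t)>4t\sqrt{\delta\ell\kappa}$. Also

$$d(t)\le t^2\,\mathbb E(\sigma^2+t^2)^{-3/4}\le t^{3/2}\kappa .$$

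Together with (18), this gives $\delta\le t\kappa\le1$.

The density of $|r_1|$ is at most $\kappa$. Take $a=\delta t$ in (17). The first expectation is at most $\kappa a^{3/2}\le t\sqrt{\delta\kappa}$. Splitting the second at $1/\kappa$ bounds it by

$$\kappa\log\frac1{\kappa a}+\kappa\le2\kappa\ell .$$

The gain is therefore at most $(1+2\sqrt2)\,t\sqrt{\delta\ell\kappa}+o_P(1)$. Since $1+2\sqrt2<4$, the criterion gives $\operatorname{Err}\le2t_0$. ■

## Appendix F: Proof of Theorem 5

Assume $\alpha\le1/2$. Then $D(t)\asymp\alpha t^p+t^2$ for $t\le1$, and $D(t)\asymp t^p$ for $t\ge1$. For $0<p\le1$ and $0<b\le1/2$, put

$$t_\alpha=\alpha^{1/(2-p)},\qquad G(b)=\begin{cases}b^{2(1+p)/3},&p<1/2,\\ b\sqrt{\log(e/b)},&p=1/2,\\ b,&p>1/2.\end{cases}$$

The stated order of $\delta_p$ is the solution of $G(\sqrt\delta\,t_\alpha)\asymp t_\alpha^2$. For $t\le1$, conditionally on $\xi_i\ne0$, the density of $|r_i|$ is at most one everywhere and is bounded below on $[0,2]$.

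*Sufficiency:* Suppose that $G(\sqrt\delta\,t_\alpha)\le ct_\alpha^2$ with $c$ small. In particular, $\delta/\alpha\to0$ as $\alpha\to0$. We verify the criterion of Appendix E with $K=0$ and $b=2\sqrt\delta\,t$.

For $t\ge1$, the gain is at most $b^p<D(t)$. For $t\le1$, the coordinates with $\xi_i=0$ contribute at most $\alpha^{1-p/2}b^p=\alpha t^p(4\delta/\alpha)^{p/2}$ in the limit. This is a small fraction of $D(t)$. By (17) with $a=b^{2/3}$, the other coordinates contribute $\lesssim G(\sqrt\delta\,t)$.

On $(0,1]$, the ratio $G(\sqrt\delta\,t)/t^p$ is nondecreasing and $G(\sqrt\delta\,t)/t^2$ is nonincreasing. Since $\alpha t_\alpha^p=t_\alpha^2$, it follows that $G(\sqrt\delta\,t)\le c(\alpha t^p+t^2)$ throughout this interval. Hence $\operatorname{Err}=0$.

*Necessity:* Failure at one value of $\delta$ implies failure at larger values, so we may take $\delta<1$. Suppose that $G(\sqrt\delta\,t_\alpha)\ge C't_\alpha^2$ with $C'$ large. Put $t=t_\alpha$ and $b=\sqrt\delta\,t/2$. Among the coordinates with $\xi_i\ne0$, make the following change.

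- If $p<1/2$, set to zero all $r_i$ with $|r_i|\le b^{2/3}$.
- If $p=1/2$, shrink all $r_i$ with $b^{2/3}\le|r_i|\le1$ toward zero by $b/\sqrt{|r_i|\log(e/b)}$.
- If $p>1/2$, shrink all $r_i$ with $1\le|r_i|\le2$ toward zero by $b$.

The density bounds show that, w.h.p., $\|u\|_m\le b$ and the gain is $\gtrsim G(b)$. For large $C'$, the gain exceeds $D(t)+2t^2$.

For $1<p\le2$ and any $\delta>0$, the third change has the same property when $t$ is small enough, because its gain is $\gtrsim\sqrt\delta\,t$ and $D(t)\lesssim t^p$. Thus in all cases, w.h.p.,

$$\|r+u\|_p^p\le\|\xi\|_p^p-mt^2 .$$

Take a flat signal of norm one and any radius $\epsilon$. The fidelity is regular, since $\|\xi\|_m=O_P(1)$.

If $\epsilon^p\ge\|\xi\|_p^p-mt^2$, then $\Psi(t)\le b+o_P(1)$. Hence $\Phi(t)\le\Phi(0)-b+o_P(1)$.

Otherwise, $\Psi(0)\ge c'$ w.h.p. for a constant $c'>0$. This holds because $w\mapsto\|w\|_p^p/m$ is continuous on $\|\cdot\|_m$-bounded sets, uniformly in $w$ and $m$. Using a nearest feasible point to $\xi$, we obtain

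$$\Psi(\tau)\le\sqrt{\Psi(0)^2+\tau^2}\le\Psi(0)+\tau^2/(2c').$$

For a small fixed $\tau>0$, $\Phi(\tau)$ is again below $\Phi(0)$ by a positive constant. In both cases, Theorem 1 and Lipschitz continuity show that the error stays away from zero.

*The optimal fidelity:* If $\theta(\delta)=0$, then (16) at $t=\alpha^{2/3}$ gives

$$\sqrt\delta\,t\le W(0,t)\lesssim\alpha\sqrt t+t^2=2t^2 .$$

Thus $\delta_{\rm opt}\lesssim\alpha^{4/3}$ by Theorem 3. For the reverse bound it suffices, again by Theorem 3, to prove $W(0,t)\gtrsim\alpha^{2/3}t$ for all $t>0$. The density of $P_t$ is at most $1+\alpha/t$.

For $t\le\alpha$, at least half of the atom at zero must move by $t/8$ or more. Hence $W(0,t)\gtrsim\sqrt\alpha\,t$.

For $\alpha\le t\le\alpha^{2/3}$, the distribution function of $P$ exceeds that of $P_t$ on $(0,t)$ by at least $\alpha\,\mathbb P(Z>1)$. The monotone coupling therefore moves these points by $\gtrsim\alpha$. They have mass $\gtrsim t$, so $W(0,t)\gtrsim\alpha\sqrt t$.

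For $t\ge\alpha^{2/3}$, comparing second moments gives $W(0,t)\ge\sqrt{1-\alpha+t^2}-\sqrt{1-\alpha}\gtrsim\min(t^2,t)$.

Each of the three bounds is $\gtrsim\alpha^{2/3}t$ in its range. ■

## Appendix G: Proof of Theorem 6

For (C), w.h.p. every feasible $w$ has $\|w-\xi\|_p^p/m$ bounded by a constant. Hence only a fraction $O(M^{-p})$ of the entries of $w-\xi$ exceed $M$ in magnitude.

Fix $c\in(\sqrt\delta,1)$. For large $M$, deleting any such fraction of the entries of $g$ leaves a vector with $\|\cdot\|_m\ge c$, w.h.p. Thus $\Psi(t)\ge ct-M-o_P(1)$. Comparison with $\Phi(0)$ gives $\operatorname{Err}\le M/(c-\sqrt\delta)$.

For (P), take a flat signal of norm $R>K+1$, to be chosen independently of $\lambda$. Let $t_0$ minimize $\Phi$ on $[0,K]$. By Theorem 1, it suffices to show that $\Phi$ is smaller than $\Phi(t_0)$ by a constant somewhere on $[0,R]$.

Let $w$ attain $\bar{\mathcal L}(\xi+t_0g)$. Put $b=\|\xi+t_0g-w\|_m$ and $B=(K+1)^2/\sqrt\delta$.

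Suppose first that $b\ge B$. Add independent Gaussian noise of variance $(K+1)^2-t_0^2$, and keep the same $w$. By (9),

$$\Psi(K+1)\le\Psi(t_0)+\frac{(K+1)^2}{2b}+o_P(1).$$

Hence $\Phi(K+1)\le\Phi(t_0)-\sqrt\delta/2+o_P(1)$.

Suppose instead that $b<B$. Then $\|w-\xi\|_m\le B+K+1$ w.h.p. Since the variance is infinite, we can choose $M$ with

$$\mathbb E\min(|\xi_1|,M)^2>(B+K+2)^2 .$$

Clipping to $[-M,M]$ is 1-Lipschitz, so the clipped version of $w$ has $\|\cdot\|_m\ge1$ w.h.p. It follows that $\mathcal L(w)\ge M^{p-2}/\lambda$.

Choose $M'$ with $\mathbb E|\xi_1|^p1_{|\xi_1|>M'}<M^{p-2}/2$. Comparing $w$ in (4) with the vector $(\xi_i1_{|\xi_i|>M'})_i$ gives, w.h.p.,

$$\frac{M^{p-2}}\lambda\le\frac{M^{p-2}}{2\lambda}+M'+K+1 .$$

Thus $\lambda\ge\lambda_0$, where $\lambda_0>0$ does not depend on $R$. Consequently,

$$\Phi(R)\le\frac{\mathbb E|\xi_1|^p+R^p}{\lambda_0}+o_P(1),\qquad\Phi(t_0)\ge\sqrt\delta\,(R-K)-o(1).$$

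Since $p<1$, a large $R$ gives $\Phi(R)\le\Phi(t_0)-1$ w.h.p. ■
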